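# Structural Conditions for Logarithmic Regret in Adaptive Control of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which zero patterns of the dynamics matrices allow an unknown linear-quadratic system to be regulated with logarithmic regret. For every network with self-loops and all positive definite cost matrices, the answer is the same for almost all edge weights. It is decided by a degree condition and a matching condition at each node. If these hold, the optimal almost sure regret is $(\kappa+o(1))\log n$, with an explicit constant $\kappa$. Otherwise, no policy has regret $o(n^{1/2})$. For a connected, structurally controllable network with independent actuators, the criterion is simply that no node has more incoming edges than there are states. One perturbed greedy regulator, which is not told the pattern, attains the constant $\kappa$ in the first case and the square-root rate, up to a logarithm, in the second. The main tool is a description of all minors of the optimal feedback gain that vanish identically.

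## 1 Introduction

Large linear systems are usually networks. Each state is driven by a few other states and a few actuators, so most entries of the dynamics matrices are zero, while the remaining entries have to be learned during operation. We ask how the shape of the network affects the cost of this learning.

For unstructured systems the cost is well understood. A fixed feedback reveals only the closed-loop matrix, which does not determine the optimal feedback [5]. Faradonbeh, Tewari and Michailidis [1] showed that a greedy regulator with perturbed inputs overcomes this difficulty, with regret $n^{1/2}$ up to logarithmic factors; see also [3]. Simchowitz and Foster [4] proved that this rate cannot be improved.

Side information can change the rate. In [1, 2], polylogarithmic regret is obtained under an identifiability condition, and a known support is the first example proposed. A dimension count given there indicates that a support with at most $p^2$ entries may be identifiable, where $p$ is the number of states. It does not say which supports are. Later work treats the case in which one of the two dynamics matrices is known [6, 7], and relates the rate to the Fisher information generated by the optimal regulator [8, 9]. For affine model classes, Liu [10] found the condition that separates logarithmic from square-root local minimax regret, and Vignola, Zeilinger and Lee [11] extended it to singular input costs. However, this condition involves the Riccati solution at the unknown parameter. As noted in [11], it cannot in general be checked before learning.

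For controllability, the analogous difficulty was removed by Lin [12], who showed that the graph decides the property for almost all weights. Similar theories describe ranks of transfer matrices [13], identifiability of networks under external excitation [14], and ranks of covariance submatrices in graphical models [15]. Closest to our algebraic problem is the study of conditional independence for solutions of Lyapunov equations [16]. These results concern rational functions of the weights. The optimal gain is not rational, and each weight acts on it at all times, through both the state and the costate.

This study establishes a theorem of Lin's type for regret. We determine which minors of the optimal gain vanish identically, and deduce a criterion for logarithmic regret that can be checked in polynomial time without knowing any weight. It shows that logarithmic regret is the rule for sparse controllable networks. The reason is that an optimal input responds to distant states, which do not enter the equation of the node it drives. These states act as an input perturbation that costs nothing. We then show that the criterion governs the almost sure regret of every policy, identify the optimal constant, and attain it without side information. The statistical arguments draw on sparse probing [17], lower bounds for almost every parameter [18], Bayesian embedding [19], and quadratic strong laws [20].

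Section 2 formulates the problems. Section 3 contains the structural results and the lower bounds. Section 4 presents the regulator, and Subsection 4.1 treats large networks. Proofs are in the appendix.

**Notation.** The transpose of $A$ is $A'$, and $A_{J,X}$ is its submatrix with rows $J$ and columns $X$. Norms are Euclidean or Frobenius unless stated otherwise. Quadratic forms are identified with symmetric operators. Limits of random quantities are almost sure, and constants in $O(\cdot)$ may be random.

## 2 Problem Formulation

The state $x(t)\in\mathbb R^p$ and the input $u(t)\in\mathbb R^r$ satisfy

$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),$$

where $x(0)$ is fixed and the $w(t)$ are independent $N(0,I)$ vectors. The cost at time $t$ is $c_t=x(t)'Qx(t)+u(t)'Ru(t)$, with known $Q,R\succ0$. We write $\theta=[A,B]$ and $z(t)=[x(t)',u(t)']'$.

For stabilizable $\theta$, let $K$ be the positive definite solution of the Riccati equation, and put

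$$M=R+B'KB,\quad L=-M^{-1}B'KA,\quad D=A+BL,\quad W=KD,\quad N=BR^{-1}B'.$$

These matrices are real-analytic in $\theta$, and they satisfy the standard identities

$$L=-R^{-1}B'W,\quad D=A-NW,\quad K=Q+A'W,\quad W=K(I+NK)^{-1}A. \tag{1}$$

Also let $\widetilde L=[I,L']'$, and let $\Sigma=\sum_{k\ge0}D^kD'^k$ be the stationary state covariance under the optimal feedback.

An adaptive policy selects $u(t)$ from the observed history and independent randomization. As in [1], its regret is

$$\mathcal R_n=\sum_{t<n}(c_t-c_t^\star),$$

where $c_t^\star$ is the cost of the feedback $L(\theta_0)$ under the same noise and initial state.

A *network* $G$ specifies which entries of $\theta$ may be nonzero. We call these entries *weights* and the state coordinates *nodes*. In row $i$, let $S_i$ and $J_i$ be the permitted columns of $A$ and $B$. They are the nodes and the inputs with an edge into $i$, and $\deg(i)=|S_i|+|J_i|$. Except in Remark 1 and Theorem 4, we assume that each node has its own dynamics.

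**Assumption 1.** Every node has a self-loop: $i\in S_i$.

Let $\mathbb V_G$ be the space of matrices with pattern $G$, and $\Theta_G$ the open set of its stabilizable elements. "Almost every" refers to Lebesgue measure on $\Theta_G$. A gain that stabilizes $\theta$ also stabilizes $s\theta$ for $0\le s\le1$, so $\Theta_G$ is connected. Hence an analytic function on $\Theta_G$ is either identically zero or nonzero almost everywhere.

Define three quadratic forms on $\mathbb V_G$:

$$\mathcal V_n(h)=\sum_{t<n}\|hz(t)\|^2,\qquad \mathcal I_\theta(h)=\|h\widetilde L\Sigma^{1/2}\|^2,\qquad \mathcal H_\theta(h)=\|M^{1/2}\dot L[h]\Sigma^{1/2}\|^2 .$$

Here $\dot L[h]$ is the derivative of $L$ in the direction $h$. The forms represent the collected information, the information per step under optimal regulation, and the cost of an estimation error. When $\mathcal I_\theta\succ0$, set

$$\kappa(\theta)=\operatorname{tr}\left(\mathcal I_\theta^{-1}\mathcal H_\theta\right).$$

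The equation $h\widetilde L=0$ separates over the rows of $h$. Therefore $\mathcal I_\theta\succ0$ if and only if every node $i$ satisfies

$$\operatorname{rank}L(\theta)_{J_i,S_i^c}=|J_i|. \tag{2}$$

**Problem 1 (Identification).** Decide from $G,Q,R$ whether (2) holds.

**Problem 2 (Regulation).** Find the best possible regret at almost every $\theta_0\in\Theta_G$, and attain it without knowing $G$.

## 3 General Networks

### 3.1 Minors of the Optimal Gain

The optimality equations carry states forward along the edges and costates backward. The following graph records both motions.

**Definition 1.** The *doubled graph* has vertices $\mathsf x_1,\dots,\mathsf x_p,\mathsf y_1,\dots,\mathsf y_p$ and the following arcs:

- $\mathsf x_j\to\mathsf x_i$ and $\mathsf y_i\to\mathsf y_j$, whenever $j\in S_i\setminus\{i\}$;
- $\mathsf x_j\to\mathsf y_i$, whenever $Q_{ij}\ne0$;
- $\mathsf y_j\to\mathsf x_i$, whenever the block $(R^{-1})_{J_i,J_j}$ has a nonzero entry, that is, whenever $N_{ij}\not\equiv0$.

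We write $j\rightsquigarrow i$ if there is a path from $\mathsf x_j$ to $\mathsf y_i$, and put $\operatorname{In}(i)=\{j:j\rightsquigarrow i\}$.

The arc $\mathsf x_i\to\mathsf y_i$ is always present. The arc $\mathsf y_i\to\mathsf x_i$ is present when $J_i\neq\emptyset$.

**Theorem 1.** *Let $J$ be a set of inputs and $X$ a set of nodes, with $|J|=|X|$. Then $\det L(\theta)_{J,X}\ne0$ for almost every $\theta\in\Theta_G$ if and only if there are a set of nodes $Y$ and a bijection $\sigma:X\to Y$ such that*

$$j\rightsquigarrow\sigma(j)\ \text{ for all } j\in X,\qquad\text{and}\qquad \det(R^{-1}B')_{J,Y}\not\equiv0 .$$

*Otherwise the minor vanishes throughout $\Theta_G$.*

The theorem holds for every $Q,R\succ0$, including identity matrices. Unlike in [13, 15], the paths need not be disjoint. Signals that pass through a common node remain distinguishable because they decay at different rates.

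The proof uses these rates. We expand the closed-loop modes around a decoupled system with self-loop weights $a_1,\dots,a_p$. The coefficients are rational in $a$, and a path from $\mathsf x_j$ to $\mathsf y_i$ creates a pole at the resonance $a_ia_j=1$. An iterated residue then isolates one matching in the determinant.

### 3.2 Identification Criterion

**Definition 2.** Node $i$ is *self-exciting* if

- **(C1)** $\deg(i)\le|\operatorname{In}(i)|$;
- **(C2)** the rows $J_i$ of $R^{-1}B'$ are linearly independent for some choice of weights.

The network is self-exciting if all its nodes are.

Condition (C1) is checked by a graph search. For diagonal $R$, (C2) says that the inputs in $J_i$ can be matched to distinct nodes that they drive. For general $R$, the Cauchy–Binet formula shows that (C2) asks for a matchable set of inputs $J'$ with $\det(R^{-1})_{J_i,J'}\ne0$. This is a matroid intersection problem.

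**Theorem 2.** *If node $i$ is self-exciting, then (2) holds for almost every $\theta\in\Theta_G$. Otherwise it holds for none. Consequently, $\mathcal I_\theta\succ0$ almost everywhere if $G$ is self-exciting, and $\mathcal I_\theta$ is singular everywhere if it is not.*

Under Assumption 1, structural controllability means that every node can be reached from an input [12]. The criterion then takes a particularly simple form.

**Corollary 1.** *Suppose that $G$ is structurally controllable, that its graph of nodes and inputs is connected when directions are ignored, and that all inputs can be matched to distinct nodes. Then, for every $Q,R\succ0$ and almost every $\theta\in\Theta_G$, all minors of $L(\theta)$ are nonzero. The network is self-exciting if and only if*

$$\max_i\deg(i)\le p.$$

Summing (C1) over the nodes recovers the bound of $p^2$ unknown entries from [1, 2]. That bound is necessary, but far from sufficient. Take diagonal costs and a star in which all other nodes point to a hub with one actuator. There are only $2p$ weights, yet the hub violates (C1). Reversing any one spoke makes the network self-exciting, whereas deleting it does not. A directed ring with a separate actuator at each node is self-exciting as soon as $p\ge3$.

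Theorem 2 also supplies the hypothesis of existing finite-time bounds. If $G$ is self-exciting, then at almost every $\theta_0$ the conditions of [10, 11] hold, and the identifiability condition of [1] holds on a neighborhood in $\mathbb V_G$. Under Corollary 1, any $p$ rows of $\widetilde L$ are independent. The condition of [1] then holds locally even when one knows only that each row has at most $p/2$ nonzero entries.

**Remark 1.** Assumption 1 can be dropped if the costs are also generic. Let $G$ be any pattern that permits a nonzero $A$. For almost every $(Q,R)$, Theorems 2 and 3 hold with (C1) and (C2) replaced by

$$|J_i|\le\min\{\operatorname{rank}B,\ \operatorname{rank}A_{\cdot,S_i^c}\}.$$

The ranks are generic ranks, which are sizes of maximum matchings.

### 3.3 Regret Bound

The next result shows that the criterion limits every policy, along almost every trajectory.

**Theorem 3.** *Fix an adaptive policy, which may depend on $G$. For almost every $\theta_0\in\Theta_G$, the following hold almost surely.*

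1. *If $G$ is self-exciting, then $\limsup_n \mathcal R_n/\log n\ge\kappa(\theta_0)$.*
2. *If $G$ is not self-exciting, then $\limsup_n \mathcal R_n/n^{1/2}>0$.*

An exceptional null set is unavoidable, since a fixed gain has zero regret at the parameters for which it is optimal. In the first case, $\kappa>0$ almost everywhere if $G$ has an input edge, because $L$ is then a nonconstant analytic function.

## 4 Perturbed Greedy Regulator for an Unknown Network

We now attain these bounds without knowledge of $G$. As in [1], the regulator starts from a stabilizing gain $L^\circ$. For a pattern $G$, define

$$\widehat\theta^{\,G}_n=\arg\min_{\theta\in\mathbb V_G}\ \|\theta\|^2+\sum_{t<n}\|x(t+1)-\theta z(t)\|^2. \tag{3}$$

The epochs are $T_k=\{k^2,\dots,(k+1)^2-1\}$, and the probing times are $\tau_j=2^{j^2}$ for $j\ge1$. The vectors $v(t)$ are independent $N(0,I)$. In epochs $0$ and $1$, step 5 is run with $L_k=L^\circ$ and $\sigma_k=0$.

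> **Algorithm 1.** For each epoch $k\ge2$, let $j$ be the number of earlier probing times.
>
> 1. Compute the unrestricted estimate $\check\theta$ of the form (3), using only the $j$ probing transitions. Let $\widehat G$ consist of its entries of modulus greater than $j^{-1/4}$.
> 2. Let $\bar\theta=\widehat\theta^{\,\widehat G}_{k^2}$ if this estimate is within $j^{-1/4}$ of $\check\theta$. Otherwise let $\bar\theta=\check\theta$.
> 3. Let $L_k=L(\bar\theta)$ if this gain exists and has norm at most $\log k$. Otherwise let $L_k=L^\circ$.
> 4. Let $\sigma_k=0$ if $\mathcal V_{k^2}\succeq kI$ on $\mathbb V_{\widehat G}$. Otherwise let $\sigma_k=k^{-1/2}$.
> 5. At probing times apply $u(t)=v(t)$. At all other times in $T_k$ apply $u(t)=L_kx(t)+\sigma_kv(t)$. As soon as $\|x(t)\|>\log k$, replace $L_k$ by $L^\circ$ for the rest of the epoch.

**Theorem 4.** *Let $\theta_0$ be any system stabilized by $L^\circ$, and let $G$ be its support. Algorithm 1 satisfies $\mathcal R_n=O(n^{1/2}\log n)$. If $\mathcal I_{\theta_0}\succ0$, then*

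$$\lim_{n\to\infty}\frac{\mathcal R_n}{\log n}=\kappa(\theta_0).$$

*In particular, this limit holds for almost every system stabilized by $L^\circ$ on every self-exciting network.*

Together with Theorem 3, this solves Problem 2 up to a logarithmic factor in the square-root case. In the logarithmic case, knowing the network does not improve even the leading constant.

The result is asymptotic, and the probing schedule is chosen for that purpose. The convergence cannot be uniform over all networks, since dense systems lie arbitrarily close to sparse ones and the local lower bound of [4] applies there.

### 4.1 Large Networks

A quantity that is generically nonzero could still be exponentially small in $p$, which would make the logarithmic rate irrelevant for large systems. For stable networks of bounded degree with random weights, this does not happen.

**Theorem 5.** *Let $Q$ and $R$ be identity matrices. Let $G$ be self-exciting, with at most $\Delta$ weights in each row and column. Draw the weights independently from $[-\omega,\omega]$, with densities at most $b$, where $\omega\Delta<1$. There is $C=C(\Delta,\omega,b)$ such that, for every $0<\delta\le1/2$, with probability at least $1-\delta$,*

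$$\lambda_{\min}(\mathcal I_\theta)\ge(\delta/p)^C,\qquad \kappa(\theta)\le(p/\delta)^C .$$

## 5 Concluding Remarks

We showed that the growth rate of the optimal regret is a structural property of a network. The identically vanishing minors of the optimal gain can be read from the doubled graph (Theorem 1). This gives a criterion (Theorem 2) that separates regret $\kappa\log n$ from regret of square-root order (Theorems 3 and 4). For stable random networks of bounded degree, $\kappa$ is polynomial in the dimension with high probability (Theorem 5).

The classification does not cover patterns without self-loops under special costs, such as identity matrices. Networks with tied weights or partial observations are also left open, as are sharp finite-time bounds when the network is unknown.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Write $F=(R^{-1}B')_{J,\cdot}$, so that $L_{J,X}=-FW_{\cdot,X}$.

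**Necessity.** Fix a node $j$. Let $\mathcal X$ and $\mathcal Y$ be the coordinate subspaces indexed by the $\mathsf x$-vertices and the $\mathsf y$-vertices reachable from $\mathsf x_j$. Then

$$A\mathcal X\subset\mathcal X,\qquad Q\mathcal X\subset\mathcal Y,\qquad A'\mathcal Y\subset\mathcal Y,\qquad N\mathcal Y\subset\mathcal X.$$

If $P\succeq0$ maps $\mathcal X$ into $\mathcal Y$, then $I+NP$ and its inverse preserve $\mathcal X$. Hence $Q+A'P(I+NP)^{-1}A$ also maps $\mathcal X$ into $\mathcal Y$. Started from zero, this iteration converges to $K$. By (1), $W\mathcal X\subset\mathcal Y$. Thus $W_{ij}=0$ unless $j\rightsquigarrow i$, and the Cauchy–Binet formula gives necessity.

**Sufficiency.** By analyticity, it is enough to find one parameter at which the minor is nonzero.

*Step 1: choice of pairs.* Every $l\in Y$ has $J_l\ne\emptyset$, so the arc $\mathsf y_l\to\mathsf x_l$ is present and paths can be concatenated at $l$. Starting at $j\in X\setminus Y$, apply $\sigma$ repeatedly until leaving $X$. This pairs $X\setminus Y$ with $Y\setminus X$. We obtain pairs $(j_\nu,i_\nu)$, $1\le\nu\le m$, with $j_\nu\rightsquigarrow i_\nu$ and all $2m$ nodes distinct.

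Give length zero to the arcs from an $\mathsf x$-vertex to a $\mathsf y$-vertex, and length one to all other arcs. Let $\ell_\nu=\operatorname{dist}(\mathsf x_{j_\nu},\mathsf y_{i_\nu})$. Among all pairings of $X\setminus Y$ with $Y\setminus X$, choose one minimizing $\sum_\nu\ell_\nu^2$. It has the following property.

(P) *If $(j,i)$ and $(j',i')$ are different pairs, then at least one of $\mathsf x_{j'},\mathsf y_{i'}$ lies on no shortest path from $\mathsf x_j$ to $\mathsf y_i$.*

Suppose otherwise, and let $\ell,\ell'$ be the lengths for the two pairs. Put $\alpha=\operatorname{dist}(\mathsf x_j,\mathsf y_{i'})$ and $\beta=\operatorname{dist}(\mathsf x_{j'},\mathsf y_i)$. Arcs leaving a $\mathsf y$-vertex or entering an $\mathsf x$-vertex have length one, so $\alpha,\beta<\ell$. The triangle inequality through $\mathsf x_{j'}$ gives $\alpha\le\ell-\beta+\ell'$. If $\beta\le\ell'$, then $\alpha^2+\beta^2<\ell^2+\ell'^2$. If $\beta>\ell'$, the same follows from

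$$\alpha^2+\beta^2\le\ell^2+\ell'^2-2(\ell-\beta)(\beta-\ell').$$

Exchanging partners would therefore decrease the sum, a contradiction.

*Step 2: expansion of the modes.* Consider the system $[\operatorname{diag}(a)+\epsilon E,\ \epsilon^{1/2}B]$. Here $E$ holds the off-diagonal weights, and $a\in(0,1)^p$ has distinct entries. From now on, $N$ and $F$ are formed from the unscaled $B$. By the implicit function theorem applied to (1), $W$ and $D$ are analytic in $\epsilon$ near zero, and $D=\operatorname{diag}(a)$ at $\epsilon=0$.

For each $k$, the matrix $D$ has an analytic eigenvalue $\lambda=a_k+O(\epsilon)$ and an eigenvector $x=x^k$ with $x_k=1$. Let $y=y^k=Wx^k$. By (1),

$$(\lambda-a_l)x_l=\epsilon(Ex-Ny)_l,\qquad (1-\lambda a_l)y_l=\lambda(Qx+\epsilon E'y)_l . \tag{4}$$

At each order in $\epsilon$, these equations determine first the coefficients of $\lambda$ and $x$, and then those of $y$. Computing $x_l$, for $l\ne k$, requires division only by $a_k-a_l$. Computing $y_l$ requires division only by $1-a_ka_l$. All coefficients are therefore rational in $(a,E,B)$, and these are the only factors of their denominators. At order zero,

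$$x^k=e_k,\qquad y^k_l=\frac{a_kQ_{lk}}{1-a_ka_l}, \tag{5}$$

where $e_k$ is the $k$-th coordinate vector.

Repeated substitution in (4) shows that each coordinate vanishes at least to the order given by its distance from $\mathsf x_k$. Its coefficient at that order is a sum over shortest paths. A path contributes the product of its arc weights, which are entries of $E,E',Q,-N$, and of one factor for each vertex after the first. This factor is $(a_k-a_l)^{-1}$ at $\mathsf x_l$, and $a_k(1-a_ka_l)^{-1}$ at $\mathsf y_l$.

Fix a pair $(j,i)$ of length $\ell$, and put $s=1-a_ja_i$. This factor occurs in denominators only in modes $j$ and $i$. In mode $j$, its only occurrence up to order $\ell$ is in the coefficient of $\epsilon^\ell$ in $y_i$. Indeed, the lower coefficients of $y_i$ vanish, and $y_i$ enters the other equations multiplied by $\epsilon$. Hence

$$(x^j,y^j)=\text{regular part}+\epsilon^\ell\left[\frac gs\,(0,e_i)+O(\epsilon)\right]. \tag{6}$$

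The regular part is a polynomial in $\epsilon$, and neither it nor $g$ has $s$ in a denominator. We call the second summand the *remainder*.

Reversing all arcs and exchanging $\mathsf x$ with $\mathsf y$ preserves the doubled graph and its lengths. So $\operatorname{dist}(\mathsf x_i,\mathsf y_j)=\ell$, and mode $i$ has a decomposition like (6), with $e_j$ in place of $e_i$.

*Step 3: an iterated residue.* Let $\Phi(\epsilon)$ be the $p\times p$ determinant whose $k$-th column stacks $(x^k)_{X^c}$ above $Fy^k$. Then

$$\Phi(\epsilon)=\pm\det(FW_{\cdot,X})\,\det[x^1,\dots,x^p].$$

It suffices to show that the coefficient of $\epsilon^{\ell_*}$, where $\ell_*=\sum_\nu\ell_\nu$, is a nonzero rational function.

Use $s_\nu=1-a_{j_\nu}a_{i_\nu}$ as a variable in place of $a_{i_\nu}$. Since the pairs are disjoint, none of the other denominators vanishes identically on $\{s_1=\dots=s_m=0\}$. We can therefore expand in Laurent series in $s_1,\dots,s_m$, over the field of rational functions of the remaining variables. We compute the coefficient of $\epsilon^{\ell_*}(s_1\cdots s_m)^{-1}$ in $\Phi$.

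Split each of the $2m$ paired columns as in (6), and expand by multilinearity. A term that uses both regular parts of pair $\nu$ has no negative power of $s_\nu$, so it contributes nothing. Every other term is divisible by $\epsilon^{\ell_*}$.

Suppose that such a term uses the remainder of some column $i_\nu$. Divide each remainder by its factor $\epsilon^{\ell}$. The row of the upper block indexed by $i_\nu\in X^c$ is then still $O(\epsilon)$, by (5) and (6). So this term also contributes nothing.

One term is left: it uses the remainders of all columns $j_\nu$ and the regular parts of all columns $i_\nu$. At leading order its upper block is the identity on $X^c$ and zero on $X$. The coefficient is thus

$$\pm\, g_1\cdots g_m\,\det\left[Fe_{i_1},\dots,Fe_{i_m},\ (Fy^k|_{\epsilon=0})_{k\in X\cap Y}\right], \tag{7}$$

evaluated at $s_1=\dots=s_m=0$. We show that none of its factors is identically zero.

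*Step 4: the path sums.* Fix a pair $(j,i)$, and choose $E,B$ so that every arc has nonzero weight. Multiply row $l$ of $[E,B]$ by a variable $t_l$. This multiplies every arc entering $\mathsf x_l$, and every arc leaving $\mathsf y_l$, by $t_l$. Therefore

$$g=a_j\sum_{\pi}w_\pi\prod_{\mathsf v\text{ interior to }\pi}\zeta_{\mathsf v},\qquad \zeta_{\mathsf x_l}=\frac{t_l}{a_j-a_l},\qquad \zeta_{\mathsf y_l}=\frac{t_la_j}{1-a_ja_l}.$$

The sum is over shortest paths from $\mathsf x_j$ to $\mathsf y_i$, and the $w_\pi$ are nonzero constants. A shortest path is determined by its vertex set: its vertices are ordered by distance, with $\mathsf x$ before $\mathsf y$ in a tie. Hence $g/a_j$ is a nonzero polynomial in the $\zeta_{\mathsf v}$.

Call a node *double* if each of its two vertices is interior to some path in the sum. Neither $j$ nor $i$ is double. By (P), every other pair contains at most one double node. So, even on $\{s_1=\dots=s_m=0\}$, the values $a_l$ at double nodes can be varied independently while $a_j\notin\{0,\pm1\}$ stays fixed.

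The ratio $\zeta_{\mathsf y_l}/\zeta_{\mathsf x_l}=a_j(a_j-a_l)/(1-a_ja_l)$ is not constant in $a_l$. By varying these $a_l$ and all the $t_l$, we make the variables $\zeta_{\mathsf v}$ that occur in $g$ range over an open set. Thus $g\not\equiv0$ on $\{s_1=\dots=s_m=0\}$.

*Step 5: the last determinant.* Nodes in $X\cap Y$ are unpaired, so their variables $a_k$ are free. Keep all other $a_l$ different from one. For $k\in X\cap Y$ in increasing order, multiply column $k$ of the determinant in (7) by $1-a_k$, and let $a_k\to1$. By (5), the column becomes

$$F\Big(\tfrac12Q_{kk}e_k+\sum_{l\in X\cap Y,\ l<k}Q_{lk}e_l\Big).$$

By triangularity, the iterated limit of the determinant is

$$\pm\det F_{\cdot,Y}\prod_{k\in X\cap Y}\tfrac12Q_{kk}\not\equiv0.$$

Hence (7) is nonzero. The coefficient of $\epsilon^{\ell_*}$ in $\Phi$ is a nonzero rational function, so it is nonzero at some $(a,E,B)$ with distinct $a_l\in(0,1)$. For small $\epsilon>0$, the corresponding system is stable and has $\det L_{J,X}\ne0$. ∎

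### A.2 Proofs of Theorem 2, Corollary 1 and Remark 1

**Theorem 2.** Take $J=J_i$. If $l\ne i$ and column $l$ of $F$ is not identically zero, then

$$N_{il}=\sum_{a\in J_i}B_{ia}F_{al}\not\equiv0,$$

because that column does not involve row $i$ of $B$. The doubled graph then contains the paths $\mathsf y_l\to\mathsf x_i\to\mathsf y_i$ and $\mathsf y_i\to\mathsf x_l\to\mathsf y_l$. So $\operatorname{In}(l)=\operatorname{In}(i)$ for every $l$ in a set $Y$ with $\det F_{\cdot,Y}\not\equiv0$.

By Theorem 1, some maximal minor required in (2) is not identically zero if and only if (C2) holds and $|\operatorname{In}(i)\setminus S_i|\ge|J_i|$. Since $S_i\subset\operatorname{In}(i)$, this inequality is (C1). ∎

**Corollary 1.** Every node $j$ is reachable from an actuated node $l$. Following this path backward and then forward gives a closed walk through $\mathsf y_j,\mathsf y_l,\mathsf x_l,\mathsf x_j$. So $\mathsf x_j$ and $\mathsf y_j$ lie in the same strong component.

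An edge or a shared input joins the components of two nodes in both directions. The doubled graph is therefore strongly connected, and $|\operatorname{In}(i)|=p$ for all $i$. The matching assumption gives $R^{-1}B'$ full row rank generically. Theorems 1 and 2 now apply. ∎

**Remark 1.** The formula for $L$ gives

$$\operatorname{rank}L_{J,X}\le\min\{|J|,\operatorname{rank}B,\operatorname{rank}A_{\cdot,X}\}.$$

As $s\to0$, we have $s^{-2}L(s\theta)\to-R^{-1}B'QA$ and $s^{-1}W(s\theta)\to QA$.

A generic symmetric form pairs two given subspaces with rank equal to the smaller dimension. To see this, take a basis adapted to their intersection, pair the common vectors with themselves, and pair the other vectors across the two subspaces. Applying this to $Q$, and then to $R^{-1}$, shows that the rank bound is attained. Generically, $QA$ also has no zero row.

By joint analyticity in $(\theta,Q,R)$ and Fubini's theorem, for almost every $(Q,R)$ the rank bound is attained, and $W$ has no zero row, at almost every $\theta$. Apart from Theorem 2, the latter property is the only consequence of Assumption 1 used in proving Theorem 3. ∎

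### A.3 Auxiliary Lemmas

Matrices without an argument are evaluated at $\theta_0$, and $\widehat\theta_n=\widehat\theta^{\,G}_n$ with $\theta_0\in\Theta_G$. We use two standard facts. First, by the martingale strong law, a locally square-integrable martingale with predictable variation $V_n$ is $O(1+V_n^{3/4})$. Second, the self-normalized bound [21, Theorem 1], applied to each row, gives

$$\|\widehat\theta_n-\theta_0\|^2=O\!\left(\frac{\log(2+\lambda_{\max}(\mathcal V_n))}{1+\lambda_{\min}(\mathcal V_n)}\right). \tag{8}$$

The same bound holds for an estimate based on a deterministic subsequence of the transitions.

Let $x^\star(t)$ be the optimal trajectory, and define

$$d(t)=u(t)-Lx(t),\qquad \xi(t)=x(t)-x^\star(t),\qquad \psi_n=\sum_{t<n}d(t)'Md(t).$$

Then $\xi(0)=0$ and $\xi(t+1)=D\xi(t)+B_0d(t)$. The first lemma is a form of the regret decomposition in [1, 2].

**Lemma 1.** *Every policy satisfies*

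$$\mathcal R_n=\psi_n+O(1+\psi_n^{3/4})+x^\star(n)'Kx^\star(n)-x(n)'Kx(n). \tag{9}$$

*Moreover, $\limsup\psi_n/\log n\le\limsup\mathcal R_n/\log n$. If $\limsup\mathcal R_n/n^{1/2}\le0$, then $\psi_n=o(n^{1/2})$.*

*Proof.* Completing the square gives

$$c_t+(\theta_0z(t))'K\theta_0z(t)=x(t)'Kx(t)+d(t)'Md(t).$$

Sum this identity along both trajectories and subtract. We obtain (9) with error term $2\sum_{t=1}^nw(t)'K\xi(t)$. This is a martingale, and its variation is $O(\psi_n)$ because $D$ is stable.

For the other claims we may assume $\mathcal R_n\le O(n)$. Then $\sum_{t\le2n}\|x(t)\|^2=O(n)$, so some $n'\in[n,2n]$ has $\|x(n')\|=O(1)$. For every fixed $\eta\in(0,1)$, (9) gives $\mathcal R_{n'}\ge(1-\eta)\psi_n-O(1)$. Both claims follow. ∎

**Lemma 2.** *On the event $\sum_{t\in T_k}\|d(t)\|^2=o(k)$, we have*

$$|T_k|^{-1}\sum_{t\in T_k}z(t)z(t)'\to\widetilde L\Sigma\widetilde L'. \tag{10}$$

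*If also $\mathcal I\succ0$, then the errors $\varepsilon_k=\widehat\theta_{k^2}-\theta_0$ tend to zero, and $\max_{t\in T_k}\|\widehat\theta_t-\widehat\theta_{k^2}\|=o(1/k)$. Further, for every quadratic form $\mathcal H$,*

$$\sum_{k\le m}|T_k|\,\mathcal H(\varepsilon_k)=\left(\operatorname{tr}(\mathcal I^{-1}\mathcal H)+o(1)\right)\log m^2. \tag{11}$$

*Proof.* Along the optimal trajectory, the deviation in (10) has fourth moment $O(k^{-2})$, so it tends to zero by the Borel–Cantelli lemma. Stability of $D$ gives $\sum_{T_k}\|\xi(t)\|^2=o(k)$ on the stated event. This proves (10), and hence $\mathcal V_n/n\to\mathcal I$.

Let $Z_n$ be the projection of $\sum_{t<n}w(t+1)z(t)'$ onto $\mathbb V_G$. Then

$$\widehat\theta_n-\theta_0=(I+\mathcal V_n)^{-1}(Z_n-\theta_0).$$

For fixed $h$, the martingale $\mu_n=\langle h,Z_n\rangle$ has conditionally Gaussian increments with variances $q_t=\|hz(t)\|^2$. The exponential maximal inequality and the Borel–Cantelli lemma give

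$$\mu_n^2=O(n\log\log n),\qquad \max_{t\in T_k}|\mu_t-\mu_{k^2}|^2=O(k\log k).$$

Within $T_k$, the operator $(I+\mathcal V_t)^{-1}$ is $O(k^{-2})$ and changes by $O(k^{-3})$. The first two claims about the estimates follow. Next,

$$\frac{\mu_{t+1}^2}{t+1}-\frac{\mu_t^2}{t}=-\frac{\mu_t^2}{t(t+1)}+\frac{q_t}{t+1}+\frac{\mu_{t+1}^2-\mu_t^2-q_t}{t+1}.$$

Summation by parts gives $\sum_{t\le n}q_t/(t+1)\sim\mathcal I(h)\log n$. The last term is a martingale difference with conditional variance $O(q_t\log\log t/t)$, so its sum is $o(\log n)$. Thus $\sum_{t\le n}\mu_t^2/t^2\sim\mathcal I(h)\log n$. Polarization in $h$, together with the bound within epochs, yields (11). ∎

The last lemma is a standard small-ball estimate; compare [22].

**Lemma 3.** *Let $\chi_1,\dots,\chi_m$ be random vectors of fixed dimension. Suppose that each is Gaussian with identity covariance, conditionally on a $\sigma$-field containing its predecessors. For fixed $\beta>0$, the probability that $\max_l\|\chi_l\|\le m^\beta$ and $\lambda_{\min}(\sum_l\chi_l\chi_l')<m/8$ is exponentially small in $m$.*

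*Proof.* For a unit vector $f$, the conditional probability that $|f'\chi_l|\ge0.6$ is at least $0.54$. By Azuma's inequality, this occurs for at least $m/2$ indices, except with exponentially small probability. Take a union bound over a net of mesh $0.1m^{-\beta}$, whose size is polynomial in $m$. Every unit vector then has $|f'\chi_l|\ge1/2$ for at least $m/2$ indices. ∎

### A.4 Proof of Theorem 3

Draw $\theta_0$ from the standard Gaussian law on $\mathbb V_G$. By Fubini's theorem, it suffices to prove the claims almost surely under the joint law, on $\{\theta_0\in\Theta_G\}$. Let $\mathcal F_n$ be generated by the states and inputs up to time $n$. Given $\mathcal F_n$, the parameter is Gaussian with mean $\widehat\theta_n$ and precision $I+\mathcal V_n$.

**Part 1.** By Theorem 2 and Lemma 1, we may work on the event where $\mathcal I\succ0$ and $\psi_n=O(\log n)$. Lemma 2 applies there. Write $\langle U,V\rangle_*=\operatorname{tr}(U'MV\Sigma)$, with associated norm $\|\cdot\|_*$.

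Let $\bar L_k$ be the least squares fit of $u(t)$ on $x(t)$ over $T_{k-1}$. Its residuals are orthogonal to the regressors, so (10) gives

$$\sum_{t\in T_{k-1}}d(t)'Md(t)\ge(1-o(1))\,|T_k|\,\|\bar L_k-L\|_*^2. \tag{12}$$

Put $\beta_k=\bar L_k-L(\widehat\theta_{k^2})$, which is $\mathcal F_{k^2}$-measurable. Then

$$\bar L_k-L=\beta_k+\dot L[\varepsilon_k]+o(\|\varepsilon_k\|).$$

By (11) and (12), $\sum_{k\le m}|T_k|\|\beta_k\|^2=O(\log m)$. We show that the cross term between $\beta_k$ and $\dot L[\varepsilon_k]$ is negligible.

Where $\mathcal I_\theta\succ0$, define the linear map $\Lambda_\theta$ by $\mathcal I_\theta(\Lambda_\theta U,h)=\langle U,\dot L[h]\rangle_*$, with all quantities evaluated at $\theta$. It is continuous in $\theta$. Set $h_k=\Lambda_{\widehat\theta_{k^2}}\beta_k$, and set $h_k=0$ when this is undefined. Consider

$$\sum_{k\le m}\sum_{t\in T_k}(h_kz(t))'(\theta_0-\widehat\theta_t)z(t). \tag{13}$$

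We have

$$(\theta_0-\widehat\theta_t)z(t)=\big[x(t+1)-\widehat\theta_tz(t)\big]-w(t+1).$$

So (13) is the difference of a martingale for $\mathcal F_t$ and a martingale for $\mathcal F_t\vee\sigma(\theta_0)$. Given $\mathcal F_t$, the bracket has covariance at most $1+\|z(t)\|^2/\lambda_{\min}(I+\mathcal V_t)=O(1)$ times the identity. Both martingales therefore have variation $O(\log m)$, and (13) is $o(\log m)$.

By Lemma 2 and the Cauchy–Schwarz inequality, (13) also equals

$$-\sum_{k\le m}|T_k|\,\mathcal I(h_k,\varepsilon_k)+o(\log m)=-\sum_{k\le m}|T_k|\,\langle\beta_k,\dot L[\varepsilon_k]\rangle_*+o(\log m).$$

The cross term is thus $o(\log m)$. Summing (12) and using (11), we get

$$\psi_{m^2}\ge\sum_{k\le m}|T_k|\,\mathcal H_{\theta_0}(\varepsilon_k)-o(\log m)=(\kappa(\theta_0)-o(1))\log m^2 .$$

Lemma 1 completes this part.

**Part 2.** Let $i$ be a node that is not self-exciting. Let $\mathbb V_i\subset\mathbb V_G$ consist of the matrices supported on row $i$. By Theorem 2, for every $\theta\in\Theta_G$ there is a unit $h=[h_A,h_B]\in\mathbb V_i$ with $h\widetilde L(\theta)=0$.

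For any such $h$, differentiate the identities $K=Q+L'RL+D'KD$ and $RL+B'KD=0$. The first gives $\dot K=D'\dot KD$, so $\dot K=0$. The second then gives

$$\dot L[h]=-M^{-1}h_B'W.$$

This is nonzero whenever row $i$ of $W$ is nonzero, because $h_B\ne0$. That row is nonzero almost everywhere, since $A$, and hence $W$, is generically invertible.

By continuity and compactness of the unit sphere, almost every parameter lies in a ball $\mathcal O\subset\Theta_G$ with the following property, for some $\gamma>0$. If $h\in\mathbb V_i$ is a unit vector and $\|h\widetilde L(\theta)\|\le\gamma$ at some $\theta\in\mathcal O$, then

$$\|L(\theta_1)-L(\theta_2)\|\ge\gamma\|\theta_1-\theta_2\|\quad\text{for all }\theta_1,\theta_2\in\mathcal O\text{ with }\theta_1-\theta_2\in\mathbb Rh. \tag{14}$$

Countably many such balls suffice. Fix one of them and $\eta>0$, and let

$$\mathcal E_n=\Big\{\theta_0\in\mathcal O,\quad \sum_{t<n}\|d(t)\|^2\le\eta n^{1/2},\quad \sum_{t<n}x(t)x(t)'\succeq\tfrac n2I\Big\}.$$

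Let $h_n$ minimize $\mathcal V_n$ over the unit vectors of $\mathbb V_i$. Let $\bar L$ be the least squares fit of $u(t)$ on $x(t)$ over $t<n$. Both are $\mathcal F_n$-measurable. On $\mathcal E_n$, the identity $hz(t)=h\widetilde Lx(t)+h_Bd(t)$ and the projection property of least squares give

$$\mathcal V_n(h_n)\le\eta n^{1/2},\qquad \|h_n\widetilde L\|^2\le8\eta n^{-1/2},\qquad \|\bar L-L(\theta_0)\|^2\le2\eta n^{-1/2}.$$

Condition on $\mathcal F_n$, with $n$ large, and consider the set of parameters for which $\mathcal E_n$ holds. If it is nonempty, (14) shows that it meets each line parallel to $h_n$ in a set of diameter at most $C\eta^{1/2}n^{-1/4}$. The conditional posterior density on such a line is at most $(1+\eta n^{1/2})^{1/2}$. Hence

$$\limsup_n\mathbb P(\mathcal E_n)\le C\eta,$$

where $C$ depends only on $\gamma$.

If $\theta_0\in\mathcal O$ and $\psi_n=o(n^{1/2})$, then $\mathcal E_n$ holds for all large $n$, by (10) and $\Sigma\succeq I$. By Fatou's lemma, this has probability at most $C\eta$. Since $\eta$ is arbitrary, its probability is zero. Lemma 1 finishes the proof. ∎

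### A.5 Proof of Theorem 4

*Step 1: recovery of the network.* The vectors $w(t)$ and $v(t)$ are $O(\log^{1/2}t)$. Outside probing times, a gain other than $L^\circ$ is used only when both the gain and the state are $O(\log t)$. Between such steps the closed-loop matrix is $A_0+B_0L^\circ$, except at the probing times, whose gaps tend to infinity. Therefore $\|x(t)\|=O(\log^2t)$, and $\|z(\tau_j)\|=O(j^4)$.

Lemma 3 applies to the vectors $z(\tau_j)$. With (8), it gives $\|\check\theta-\theta_0\|^2=O(j^{-1}\log j)$. So $\widehat G=G$ eventually. By step 2 of the algorithm, $\bar\theta\to\theta_0$, and hence $L_k\to L$.

*Step 2: stability.* In late epochs, the matrices $A_0+B_0L_k$ and $A_0+B_0L^\circ$ are uniformly exponentially stable. The closed-loop matrix changes a bounded number of times per epoch, and the epoch lengths diverge. Thus, for a deterministic $\varrho<1$,

$$\|x(t)\|=O\Big(1+\sum_{s=1}^t\varrho^{t-s}\big(\|w(s)\|+\|v(s-1)\|\big)\Big).$$

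Gaussian tail bounds and the Borel–Cantelli lemma now give

$$\|x(t)\|=O(\log^{1/2}t),\qquad \sum_{t\in T_k}\|x(t)\|^2=O(k),\qquad \|d(\tau_j)\|=O(j^{1/4}).$$

In particular, the fallback to $L^\circ$ occurs only finitely often, and Lemma 2 applies. There are $O(\log^{1/2}n)$ probing times before $n$. They contribute $O(\log^{3/4}n)$ to $\psi_n$.

*Step 3: the general bound.* Apply Lemma 3 to the vectors $[x(t)',v(t)']'$ at the non-probing times of $T_l$. Since $L_l$ is bounded, each late epoch with $\sigma_l^2=1/l$ adds at least a fixed positive multiple of $I$ to $\sum_tz(t)z(t)'$.

If all epochs $l\in[k/2,k)$ are perturbed, then $\lambda_{\min}(\mathcal V_{k^2})$ is therefore at least a constant times $k$. If one of them is unperturbed, it is at least $k/2$, by step 4 of the algorithm. In either case, (8) gives $\|\varepsilon_k\|^2=O(k^{-1}\log k)$.

It follows that $\bar\theta=\widehat\theta_{k^2}$ eventually. The non-probing times of epoch $k$ then contribute $O(\log k)$ to $\psi_n$. So $\psi_n=O(n^{1/2}\log n)$.

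*Step 4: the logarithmic case.* If $\mathcal I\succ0$, then (10) shows that $\sigma_k=0$ eventually. Also $L_k-L=\dot L[\varepsilon_k]+o(\|\varepsilon_k\|)$. By (10) and (11), $\psi_n=(\kappa(\theta_0)+o(1))\log n$.

In both cases, $d(t)\to0$ along the non-probing times, so $\|\xi(n)\|=O(\log^{1/8}n)$. Since $\|x^\star(n)\|=O(\log^{1/2}n)$, the last two terms of (9) sum to $o(\log n)$. Both bounds on $\psi_n$ therefore hold for $\mathcal R_n$. ∎

### A.6 Proof of Theorem 5

Constants in this proof depend only on $\Delta,\omega,b$, and norms of system matrices are operator norms.

*Step 1: uniform analyticity.* For all weights in $[-\omega,\omega]$, we have $\|\theta\|\le\omega\Delta<1$. Hence $I\preceq K\preceq CI$. Since $D'KD\preceq K-I$, it follows that $\|D^k\|\le C\varrho^k$ with $\varrho<1$.

The linearization $P\mapsto P-D'PD$ of the Riccati equation thus has a uniformly bounded inverse. By the contraction mapping theorem, $L$ extends holomorphically to complex perturbations of a fixed radius, with $\|L\|\le C$.

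*Step 2: a subnetwork of bounded size.* Fix a node $i$ with $J_i\ne\emptyset$. Search backward from $\mathsf y_i$ in the doubled graph, adding one vertex at a time, until the vertices found belong to $\deg(i)$ different nodes. This is possible by (C1).

Let $U$ consist of these nodes, the set $S_i$, and a set of nodes matched to $J_i$ as in (C2). Then $|U|\le3\Delta$. In the subnetwork induced by $U$ and the inputs that drive it, node $i$ is still self-exciting. By Theorem 2, its gain has a minor with rows $J_i$ and columns $X\subset U\setminus S_i$ that is not identically zero. There are finitely many such subnetworks up to relabeling. So this minor has modulus at least a constant $\gamma>0$ at some weights in $[-\omega,\omega]$.

Condition on all weights of edges that do not touch the subnetwork. Let $f=\det L_{J_i,X}$, computed in the full network, as a function of the boundedly many remaining weights. Setting the edges between the subnetwork and its complement to zero decouples the control problem. Thus $\max|f|\ge\gamma$ on the cube of remaining weights, whatever the conditioning.

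*Step 3: small values.* By Step 1 and Montel's theorem, these functions $f$ lie in a compact family of nonzero holomorphic functions. Hence there are $k_0$ and $\gamma'>0$ with the following property. On a ball of fixed radius around any point of the cube, some directional derivative of $f$ of order at most $k_0$ has modulus at least $\gamma'$.

We use the sublevel estimate [23]: if a real function satisfies $|\phi^{(k)}|\ge\gamma'$ on an interval, with $k\ge1$, then $\{|\phi|\le s\}$ has length at most $C_k(s/\gamma')^{1/k}$ there. With Fubini's theorem and the density bound, it gives

$$\mathbb P(|f|\le s)\le Cs^{1/k_0},\qquad 0<s\le1.$$

By a union bound over the nodes, with probability at least $1-\delta$ all the selected minors exceed $s=(\delta/(Cp))^{k_0}$ in modulus.

Take the rows of $\widetilde L$ indexed by $S_i$ and $J_i$, and the columns $S_i\cup X$. This square matrix has bounded size and norm, and its determinant is $\pm f$. Its smallest singular value is therefore at least $s/C$. Since $\Sigma\succeq I$, we obtain $\lambda_{\min}(\mathcal I_\theta)\ge s^2/C$.

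Finally, Cauchy's estimate in Step 1 gives $\mathcal H_\theta\preceq CpI$, and $\dim\mathbb V_G\le\Delta p$. So $\kappa(\theta)\le Cp^2/s^2$. As $p/\delta\ge2$, the constants can be absorbed into the exponent. ∎
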